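# A SHORT PROOF OF ERM LEARNABILITY FROM PROTECTIVE LABELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Protective Label Enhancement for Label Privacy* asserts that empirical risk minimization (ERM) learns from noisy top-$k$ label sets, with an explicit sample size, whenever the unreliability degree $\Delta$ and the ambiguity degree $\gamma$ satisfy $\Delta+\gamma<1$. The theorem cannot be proved as printed: we show that its sample size can be too small for every learner. We then prove ERM learnability on the whole range $\Delta+\gamma<1$, under the assumptions implicit in the original argument and with a corrected sample size. The proof is one chain of three inequalities followed by Markov's inequality, and its only external ingredient is Natarajan's counting lemma. The dependence on noise and accuracy is optimal up to a logarithm. The probability bound that the original argument actually addresses also follows, with exactly the printed sample size, from a single union bound.

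## 1 INTRODUCTION

One way to conceal a sensitive label is to release several plausible labels in its place. Protective Label Enhancement (PLE) does this with a label distribution, of which the server keeps the top $k$ labels (Anonymous). The true label may be missing from this set, with probability $\Delta$, and each wrong label may be present, with probability at most $\gamma$. Theorem 2 of the PLE paper, which we call *the PLE claim*, says that ERM still learns if $\Delta+\gamma<1$, and specifies how many examples it needs.

The argument offered for the claim bounds the probability that a bad hypothesis has *zero* empirical error. This controls ERM when the true label is always present. When $\Delta>0$, however, even the true classifier makes empirical errors, so a different argument is needed.

We compare the ERM output with the true classifier, and charge each hypothesis a factor $1-\rho$ per training mistake and $1+\rho$ per test mistake. These factors cancel when training and test points are exchanged. The results are the following.

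- **The printed sample size is wrong.** The PLE claim fails for every admissible pair $(\Delta,\gamma)$ with $\Delta>1/2$, even with two hypotheses, one of them perfect (Theorem 1).
- **The corrected theorem has a short proof.** It covers all $\Delta+\gamma<1$, every class of finite Natarajan dimension, and every ERM rule (Theorem 2).
- **The zero-error bound holds with the printed sample size.** It needs neither a test set nor swaps (Theorem 3).

## 2 RELATED WORK

**Partial Labels** The ambiguity degree is due to Cour et al. (2011). Liu & Dietterich (2014) proved ERM learnability for $\Delta=0$. They pass to a test set by a concentration bound, and then count swaps according to the mistakes in each training/test pair. The PLE paper follows this scheme, and the preprint of Yuan et al. (2023) has the same claim and argument. Qualitative learnability under a pointwise gap between true and wrong labels is covered by Wang et al. (2020), who use Rademacher complexity and obtain an error of order $n^{-1/2}$, up to logarithms.

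**Bounded Noise** Our noise condition is a set-valued form of Massart's condition. Rates of order $1/n$, up to logarithms, are well known under such conditions. They have been proved through localized empirical processes (Massart & Nédélec, 2006), shifted processes (Zhivotovskiy & Hanneke, 2018), and conditional PAC-Bayesian inequalities (Grünwald et al., 2021).

**Exponential Moments and Swaps** The ideas behind our proof are classical. The double sample is due to Vapnik & Chervonenkis (1971). Bounding exponential moments by exchanging training and test points is the method of Audibert (2004) and Catoni (2007). Its fast-rate version by Grünwald et al. (2021) is the closest argument to ours that we know. Lemma 1 is a Chernoff-type moment computation, and Theorem 1 uses Le Cam's two-point method (see Tsybakov, 2009, Chapter 2).

Our contribution to the proof is a choice of weights that reduces symmetrization to a one-line identity. This removes the concentration step and the swap counting of the partial-label proofs. It also avoids the variance conditions, localization and change of measure used in the general fast-rate proofs.

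## 3 METHOD

### 3.1 PRELIMINARY

Let $\mathcal Y=\{1,\dots,L\}$, and let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ have Natarajan dimension $d$, where $1\le d<\infty$. We use the following counting lemma (Natarajan, 1989; Shalev-Shwartz & Ben-David, 2014, Lemma 29.4), as does the PLE paper:

$$\mathcal H\text{ has at most }(mL^2)^d\text{ distinct restrictions to any }m\text{ points.}\tag{1}$$

The examples $(x_i,y_i,S_i)$, $1\le i\le n$, are independent copies of $(x,y,S)$. Here $S\subseteq\mathcal Y$ is the random top-$k$ set, written $\Omega_k^f(x)$ in the PLE paper. The learner sees $\mathbf z=((x_i,S_i))_{i\le n}$. Put

$$\mathrm{Err}(h)=\Pr(h(x)\ne y),\qquad \mathrm{Err}_{\mathbf z}(h)=\frac1n\sum_{i=1}^n\mathbb I(h(x_i)\notin S_i),$$

and let $\hat h$ be any minimizer of $\mathrm{Err}_{\mathbf z}$ over $\mathcal H$. Throughout, $\Delta,\gamma>0$, $\Delta+\gamma<1$ and $\varepsilon,\delta\in(0,1)$. Logarithms are natural, and the usual measurability assumptions are in force.

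The assumptions on the data are as follows.

- **(R)** Some $h^*\in\mathcal H$ has $\mathrm{Err}(h^*)=0$.
- **(A)** $\Pr(l\in S\mid x,y)\le\gamma$ for every $l\neq y$.
- **(U)** $\eta(x,y):=\Pr(y\notin S\mid x,y)\le\Delta$.

Condition (A) is the ambiguity condition of the PLE paper. That paper leaves (R) implicit, but without it all of $\mathcal H$ may have error above $\varepsilon$. It defines $\Delta$ as the average $\mathbb E\eta$, while its Appendix A.3 uses $\eta\equiv\Delta$, which implies (U). Proposition 1 below determines what remains true if only the average is known.

### 3.2 THE CLAIMED BOUND

For a rate $r>0$, define

$$N(r)=\frac2r\left(d\log\frac{2dL^2}{r}+\log\frac1\delta+1\right).$$

The PLE claim is that $\Pr(\mathrm{Err}(\hat h)\ge\varepsilon)\le\delta$ whenever $n>N(a)$, where

$$a=\frac{\theta\varepsilon}2+\log\frac1{2-2\Delta},\qquad\theta=\log\frac{2(1-\Delta)}{1-\Delta+\gamma}.$$

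This threshold is defined only if $a>0$, which excludes all small $\varepsilon$ when $\Delta<1/2$. We keep the function $N$ and replace $a$ by $\log(1+\rho\varepsilon)$, where

$$\rho=(\sqrt v-\sqrt u)^2,\qquad u=\min(\Delta,\gamma),\qquad v=1-\max(\Delta,\gamma).$$

Since $v-u=1-\Delta-\gamma$ and $u+v\le1$, we have $\frac12(1-\Delta-\gamma)^2\le\rho<1$.

## 4 THEORETICAL ANALYSIS

We first show that a correction is unavoidable.

**Theorem 1** *Fix $\Delta,\gamma,\varepsilon$, and let $k=2$ and $L=2+\lceil2/\gamma\rceil$. There are a class with $d=1$ and two distributions satisfying (R), with $\eta\equiv\Delta$ and ambiguity degree exactly $\gamma$, with the following property. For every $n$ and every learner, under one of the two distributions the output has error at least $\varepsilon$ with probability at least $\frac14(1-\rho\varepsilon)^{2n}$.*

The construction is in A.1. If $\Delta>1/2$, then $N(a)$ has a finite limit as $\varepsilon\to0$, while for fixed $n$ the lower bound tends to $1/4$. Hence, for every $\delta<1/4$, the PLE claim fails for all sufficiently small $\varepsilon$.

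The main result is the corrected statement.

**Theorem 2** *Under (R), (A) and (U), every ERM rule satisfies, for all $n\ge1$,*

$$\Pr(\mathrm{Err}(\hat h)\ge\varepsilon)\le(2nL^2)^d\,(1+\rho\varepsilon)^{-n}.\tag{2}$$

*Consequently, if $0<r\le\log(1+\rho\varepsilon)$ and $n>N(r)$, then $\mathrm{Err}(\hat h)<\varepsilon$ with probability at least $1-\delta$.*

Two short computations are needed. The first concerns one example, and allows any dependence among the labels in $S$.

**Lemma 1** *Assume (A) and (U), and let $t=\sqrt{v/u}>1$. For every label $l$,*

$$\mathbb E\big[t^{\,\mathbb I(l\in S)-\mathbb I(y\in S)}\mid x,y\big]\le1-\rho\,\mathbb I(l\ne y).$$

For the second, draw $n$ further independent copies $(x_i',y_i')$ of $(x,y)$ as a test set. Let $G$ be the set of restrictions of $\mathcal H$ to $\{x_1,x_1',\dots,x_n,x_n'\}$, and write

$$e_i(h)=\mathbb I(h(x_i)\ne y_i),\qquad e_i'(h)=\mathbb I(h(x_i')\ne y_i').$$

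**Lemma 2** $\displaystyle\quad\mathbb E\sum_{h\in G}\prod_{i=1}^n\big(1-\rho e_i(h)\big)\big(1+\rho e_i'(h)\big)\le(2nL^2)^d.$

The lemmas are proved in A.2 and A.3, and are combined in A.4. Those three subsections contain the whole proof of Theorem 2.

We next turn to the event studied in the PLE paper, namely that some hypothesis with error at least $\varepsilon$ has zero empirical error. The printed threshold is valid for this event, even without the restriction to bad hypotheses.

**Theorem 3** *Assume only (A) and $\mathbb E\eta\le\Delta$. If $a>0$ and $n>N(a)$, then*

$$\Pr\big(\exists h\in\mathcal H:\ \mathrm{Err}_{\mathbf z}(h)=0\big)\le\delta.$$

The proof, in A.5, is a union bound. The statement also locates the gap in the original argument. At the printed sample size, with probability at least $1-\delta$, no hypothesis has zero empirical error, so excluding the bad ones that do says nothing about $\hat h$.

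Finally, (U) cannot be replaced by its average if arbitrarily small error is wanted. The same method gives the exact limit, as shown in A.6.

**Proposition 1** *Assume only (R), (A) and $\mathbb E\eta=\Delta$. If $\varepsilon>\Delta/(1-\gamma)$, there is $r=r(\Delta,\gamma,\varepsilon)>0$ such that $\Pr(\mathrm{Err}(\hat h)\ge\varepsilon)\le\delta$ for all $n>N(r)$. If $\varepsilon\le\Delta/(1-\gamma)$, there is a class with $d=1$ for which no learner and no sample size guarantee error below $\varepsilon$ with probability greater than $1/2$.*

## 5 EXAMPLES

**Where the Printed Bound Fails** Take $\Delta=0.6$, $\gamma=0.2$, $\varepsilon=0.1$ and $\delta=0.01$ in Theorem 1. Then $L=12$, $N(a)\approx107$ and $\rho\approx0.0343$. At $n=110$, every learner fails with probability above $0.11$ on one of the two distributions.

More generally, no rate $r>r_1:=4\log\frac1{1-\rho\varepsilon}$ is valid in Theorem 2. At $n=\lfloor N(r)\rfloor+1$, the lower bound of Theorem 1 is of order $\delta^{r_1/r}$, which exceeds $\delta$ for small $\delta$. So our rate is within a factor $4+o(1)$ of the best possible as $\rho\varepsilon\to0$.

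**Where the Printed Bound Holds** Theorem 2 gives the printed threshold $N(a)$ itself whenever $0<a\le\log(1+\rho\varepsilon)$. One instance is $\Delta=0.5$, $\gamma=0.01$, $\varepsilon=0.1$.

**Reliable Label Sets** If $y\in S$ always, we may let $\Delta\to0$ in (2), which gives $\rho=1-\gamma$. With $\theta=\log\frac2{1+\gamma}$,

$$1+(1-\gamma)\varepsilon\ge(2-\gamma)^\varepsilon\ge e^{\theta\varepsilon}.$$

Thus every rate up to $\theta\varepsilon$ is valid. This recovers the sample size $N(\theta\varepsilon/2)$ of Liu & Dietterich (2014), and improves it to $N(\theta\varepsilon)$.

## 6 CONCLUSION

In the realizable case with pointwise noise bounds, $\Delta+\gamma<1$ does make protective labels ERM learnable, though not in general with the sample size printed in the PLE paper. The correct rate is governed by $\rho\varepsilon$, and it follows from a cancellation within each training/test pair.

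## REFERENCES

Anonymous. Protective label enhancement for label privacy. Manuscript under double-blind review.

Jean-Yves Audibert. *PAC-Bayesian Statistical Learning Theory*. PhD thesis, Université Paris VI, 2004.

Olivier Catoni. *PAC-Bayesian Supervised Classification: The Thermodynamics of Statistical Learning*. IMS, 2007. arXiv:0712.0248.

Timothee Cour, Ben Sapp, and Ben Taskar. Learning from partial labels. *Journal of Machine Learning Research*, 12, 2011.

Peter Grünwald, Thomas Steinke, and Lydia Zakynthinou. PAC-Bayes, MAC-Bayes and conditional mutual information: Fast rate bounds that handle general VC classes. In *COLT*, 2021. arXiv:2106.09683.

Liping Liu and Thomas Dietterich. Learnability of the superset label learning problem. In *ICML*, pp. 1629–1637, 2014.

Pascal Massart and Élodie Nédélec. Risk bounds for statistical learning. *Annals of Statistics*, 34(5), 2006.

Balas K. Natarajan. On learning sets and functions. *Machine Learning*, 4(1):67–97, 1989.

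Shai Shalev-Shwartz and Shai Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

Alexandre Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

Vladimir Vapnik and Alexey Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and Its Applications*, 16(2), 1971.

Kaifu Wang, Qiang Ning, and Dan Roth. Learnability with indirect supervision signals. In *NeurIPS*, 2020. arXiv:2006.08791.

Hua Yuan, Ning Xu, Yu Shi, Xin Geng, and Yong Rui. Learning from biased soft labels. arXiv:2302.08155, 2023.

Nikita Zhivotovskiy and Steve Hanneke. Localization of VC classes: Beyond local Rademacher complexities. *Theoretical Computer Science*, 2018. arXiv:1606.00922.

## A APPENDIX

### A.1 PROOF OF THEOREM 1

Let $\mathcal X=\{0,1\}$ with $\Pr(x=1)=\varepsilon$. Let $\mathcal H=\{h_1,h_2\}$, where $h_j(0)=1$ and $h_j(1)=j$. In the $j$-th distribution, $y=h_j(x)$. Given $(x,y)$, draw

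$$S\cap\{1,2\}=\begin{cases}\{y\}&\text{with probability }v,\\ \{3-y\}&\text{with probability }u,\\ T&\text{with probability }1-u-v,\end{cases}$$

where $T=\{1,2\}$ if $\gamma\ge\Delta$, and $T=\emptyset$ otherwise. Fill $S$ up to size two with a uniformly random subset of $\{3,\dots,L\}$. The set $S$ is the top-2 set of the label distribution that is uniform on $S$.

For either value of $T$, we have $\Pr(y\notin S\mid x,y)=\Delta$ and $\Pr(3-y\in S\mid x,y)=\gamma$. Every other label appears with probability at most $2/(L-2)\le\gamma$.

Let $P_j$ be the law of $(x,S)$ in the $j$-th distribution. Then

$$\sum\sqrt{P_1P_2}=(1-\varepsilon)+\varepsilon\big(2\sqrt{uv}+1-u-v\big)=1-\rho\varepsilon.$$

Every classifier is wrong at $x=1$ under at least one of the distributions, and then has error at least $\varepsilon$. So the two failure probabilities of any learner, randomized or not, sum to at least

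$$\sum_{\mathbf z}\min(P_1^n,P_2^n)\ \ge\ \frac{\big(\sum_{\mathbf z}\sqrt{P_1^nP_2^n}\big)^2}{\sum_{\mathbf z}\max(P_1^n,P_2^n)}\ \ge\ \frac12(1-\rho\varepsilon)^{2n},$$

by the Cauchy–Schwarz inequality. ∎

### A.2 PROOF OF LEMMA 1

The case $l=y$ is trivial. For $l\ne y$, condition on $(x,y)$ and put

$$p=\Pr(l\in S,\ y\notin S)\le u,\qquad g=\Pr(y\in S)-\Pr(l\in S)\ge v-u.$$

The exponent is $1$ with probability $p$, is $-1$ with probability $p+g$, and is $0$ otherwise. The expectation therefore equals

$$1+p\,(t+t^{-1}-2)-g\,(1-t^{-1}).\tag{3}$$

Both brackets are positive, so (3) is at most its value at $p=u$, $g=v-u$. That value is $1-u-v+ut+v/t=1-\rho$. ∎

### A.3 PROOF OF LEMMA 2

For each $i$ independently, exchange $(x_i,y_i)$ and $(x_i',y_i')$ with probability $1/2$. This changes neither the law of the points nor the set $G$. For fixed points and fixed $h\in G$, the $n$ pairs now contribute independent factors, and the $i$-th has mean

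$$\tfrac12(1-\rho e_i)(1+\rho e_i')+\tfrac12(1-\rho e_i')(1+\rho e_i)=1-\rho^2e_ie_i'\in[0,1].$$

The expected sum is thus at most $\mathbb E|G|$, which is at most $(2nL^2)^d$ by (1). ∎

### A.4 PROOF OF THEOREM 2

Let

$$W(h)=\prod_{i=1}^nt^{\,\mathbb I(h(x_i)\in S_i)-\mathbb I(y_i\in S_i)}.$$

Since $t>1$, ERM maximizes $W$, so $W(\hat h)\ge W(h^*)=1$ almost surely. The test set is independent of $\hat h$, and hence

$$\begin{aligned}\mathbb E\big(1+\rho\,\mathrm{Err}(\hat h)\big)^n&=\mathbb E\prod_i\big(1+\rho e_i'(\hat h)\big)\\&\le\mathbb E\sum_{h\in G}W(h)\prod_i\big(1+\rho e_i'(h)\big)\\&\le\mathbb E\sum_{h\in G}\prod_i\big(1-\rho e_i(h)\big)\big(1+\rho e_i'(h)\big)\\&\le(2nL^2)^d.\end{aligned}\tag{4}$$

The first inequality holds because the restriction of $\hat h$ belongs to $G$ and $W(\hat h)\ge1$. For the second, condition on the $2n$ labeled points. This fixes $G$ and leaves the $S_i$ independent, so Lemma 1 applies to each factor of $W(h)$. The third is Lemma 2. Markov's inequality now gives (2).

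For the sample size, take any $r>0$ and $n>N(r)$. Using $\log s\le s/2$ at $s=nr/d$,

$$d\log(2nL^2)\le d\log\frac{2dL^2}r+\frac{nr}2<nr-\log\frac1\delta,\qquad\text{so}\qquad(2nL^2)^de^{-nr}<\delta.\tag{5}$$

If $r\le\log(1+\rho\varepsilon)$, the right side of (2) is therefore below $\delta$. ∎

### A.5 PROOF OF THEOREM 3

Given the labeled training points, the $S_i$ are independent, and any label lies in $S_i$ with probability at most $1-\eta(x_i,y_i)+\gamma$. Take a union bound over the restrictions counted in (1), and then average over the points:

$$\Pr\big(\exists h:\mathrm{Err}_{\mathbf z}(h)=0\big)\le(nL^2)^d(1-\Delta+\gamma)^n.$$

Since $1-\Delta+\gamma=(2-2\Delta)e^{-\theta}\le e^{-a}$, the result follows from (5) with $r=a$. ∎

### A.6 PROOF OF PROPOSITION 1

Suppose $\varepsilon>\Delta/(1-\gamma)$. In this proof set

$$t=\sqrt{(1-\gamma)\varepsilon/\Delta}>1,\qquad c=(1-\gamma)(1-t^{-1}),\qquad w=1+(t-1)\eta(x,y).$$

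Write $w_i,w_i'$ for the values of $w$ at the training and test points, and let $\bar w=\mathbb Ew=1+(t-1)\Delta<t$.

In (3) we now have $p\le\eta$ and $g\ge1-\eta-\gamma$. So the $i$-th factor of $W(h)$ has conditional mean at most $w_i-ce_i(h)$. Repeat (4) with the test weights $w_i'+ce_i'(h)$. The average of $(w_i-ce_i)(w_i'+ce_i')$ over the exchange is $w_iw_i'-c^2e_ie_i'\in[0,w_iw_i']$, which gives

$$\mathbb E\big(\bar w+c\,\mathrm{Err}(\hat h)\big)^n\le(2nL^2)^d\,\bar w^{2n}.$$

Markov's inequality and (5) give the assertion with $r=\log\big((\bar w+c\varepsilon)/\bar w^2\big)$. This rate is positive because $c\varepsilon=t(t-1)\Delta>\bar w(\bar w-1)$.

Now suppose $\varepsilon\le\Delta/(1-\gamma)$. Use the class and the filling rule of A.1, with $\Pr(x=1)=\Delta/(1-\gamma)$. At $x=0$, let $S\cap\{1,2\}=\{1\}$. At $x=1$, let it be $\{1,2\}$ with probability $\gamma$ and empty otherwise. Both targets $h_1$ and $h_2$ satisfy (R), (A) and $\mathbb E\eta=\Delta$, and they give the same law of $\mathbf z$. Under one of them the learner is wrong at $x=1$ with probability at least $1/2$, and its error is then at least $\varepsilon$. ∎
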